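# A Kirszbraun theorem for demimetric mappings in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\delta<1$ and $k=\frac{1+\delta}{1-\delta}$. We prove that an $L$-Lipschitz $\delta$-demimetric mapping on a closed subset of a real Hilbert space extends to the whole space with the same $L$ and $\delta$ whenever $L>\max\{1,k\}$. Equality is allowed if the domain is convex. The fixed point set of the extension is the closed convex hull of the original one, and demiclosedness and linear error bounds are inherited. In dimension at least two and for $1<L\le k$, the infimum of the Lipschitz constants that can be guaranteed is exactly $k$. For self-mappings of closed convex sets with more than one point, again in dimension at least two, extension without loss can fail precisely when $|k|<L<1$. Even then a demimetric extension which is a contraction exists. We give applications to interpolation and approximation, and a Hilbert-valued extension theorem which preserves slopes.

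*2020 Mathematics Subject Classification*: primary 47H09; secondary 47H10, 47J25, 54C20.

*Key words and phrases*: demimetric mapping, quasi-nonexpansive mapping, Kirszbraun theorem, demiclosedness, inertial algorithm, operator interpolation.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $D\subset H$ is nonempty. For $T\colon D\to H$ we write $F(T)$ for the fixed point set. We write $\hat F(T)$ for the set of weak limits of sequences $\{x_n\}\subset D$ with $\|x_n-Tx_n\|\to0$. The mapping $T$ is called

1. *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $D$. It is *nonexpansive* if this holds with $L=1$, and a *contraction* if it holds with some $L<1$;
2. *$\mu$-inverse strongly monotone* ($\mu$-ism), where $\mu>0$, if $\langle x-y,Tx-Ty\rangle\ge\mu\|Tx-Ty\|^2$ on $D$;
3. *$\delta$-demimetric*, where $\delta<1$, if $F(T)\neq\emptyset$ and, for all $x\in D$ and $p\in F(T)$,
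$$\langle x-p,x-Tx\rangle\ge\frac{1-\delta}{2}\|x-Tx\|^2,\tag{1.1}$$
which is the same as
$$\|Tx-p\|^2\le\|x-p\|^2+\delta\|x-Tx\|^2.\tag{1.2}$$

The last class is due to Takahashi [16]. For $\delta=0$ it consists of the quasi-nonexpansive mappings, and for $0<\delta<1$ of the demicontractive ones. We refer to the equality $\hat F(T)=F(T)$ as *demiclosedness*, and we put
$$k=\frac{1+\delta}{1-\delta}\in(-1,\infty),\qquad m=\max\{1,k\}.$$

The next two examples show that the Lipschitz and demimetric conditions can conflict when the domain is enlarged.

**Example 1.1.** In $\mathbb R^2$ let $T(0,0)=(0,0)$ and $T(1,\pm2)=(2,\mp4)$. Then $T$ is $2$-Lipschitz. It is $\frac12$-demimetric, since (1.1) at $(1,\pm2)$ reads $11\ge\frac{37}4$. Every $2$-Lipschitz extension sends the midpoint $(1,0)$ to $(2,0)$, and so it is not demimetric for any value of $\delta$.

**Example 1.2.** On the sector $\{z\in\mathbb C:|\arg z|\le\pi/6\}\cup\{0\}$, the self-mapping $Tz=\bar z/2$ is $\frac12$-Lipschitz and $(-1)$-demimetric. Although $T$ is linear and its domain is convex, no extension to the plane has both properties (Theorem 3.4).

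The need to enlarge the domain arises in the work of Jolaoso, Abass and Mewomo [11]. To find a minimizer of $g+h$ that is fixed by a $\delta$-demimetric mapping $T\colon C\to C$, where $C$ is closed and convex and $\hat F(T)=F(T)$, they consider the scheme
$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ u_n=(1-w_n)y_n+w_n\operatorname{prox}_{\gamma_nh}(y_n-\gamma_n\nabla g(y_n)),\\ x_{n+1}=P_C\big(\alpha_n\xi f(x_n)+\theta_nx_n+((1-\theta_n)I-\alpha_nB)((1-\lambda_n)u_n+\lambda_nTu_n)\big).\end{cases}\tag{1.3}$$
Neither the inertial step nor the proximal step keeps $u_n$ in $C$. Thus (1.3) tacitly uses an extension of $T$, which must retain $\delta$, the fixed point set and demiclosedness.

For the Lipschitz condition alone, the extension problem was solved by Kirszbraun [12] and Valentine [17]. Bauschke and Wang [3] gave a constructive version that covers firmly nonexpansive mappings. Azagra, Le Gruyer and Mudarra [2] found an explicit formula and treated strongly biLipschitz mappings. Each of these classes is defined by one quadratic inequality imposed on all pairs of points.

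A second requirement often destroys the theorem. Ryu, Taylor, Bergeling and Giselsson [15] showed that Lipschitz and strong monotonicity constants cannot in general be preserved together. Ciosmak [5] found obstructions to Lipschitz extension with a prescribed uniform distance from a given mapping.

For the fixed point condition alone, Aoyama [1] constructed quasi-nonexpansive extensions with control of the fixed and asymptotic fixed points. Outside the domain his extension is a metric projection, so it need not be continuous. It is also well known that $T$ is $\delta$-demimetric if and only if $\delta I+(1-\delta)T$ is quasi-nonexpansive (compare [4]). However, estimating Lipschitz constants through this substitution and back replaces $L$ by $L+2|\delta|/(1-\delta)$.

This leads to the following question, which to our knowledge has not been considered.

> *Does an $L$-Lipschitz $\delta$-demimetric mapping extend to $H$ with the same $L$ and $\delta$, with no unnecessary fixed points, and without losing demiclosedness?*

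We show that the answer is yes on every closed domain if $L>m$, and on every closed convex domain if $L\ge m$ (Theorem 3.2 and Corollary 3.3). When $\dim H\ge2$, we decide the question for all $(\delta,L)$ in the setting of [11], that of self-mappings of closed convex sets (Corollary 3.5). Apart from one-point domains, the only exceptions are contractions with $|k|<L<1$. For arbitrary closed domains we find the optimal extension constant outside that range (Corollary 3.6). Inside it we prove that the constant lies strictly between $L$ and $1$, but we do not determine its value.

The proof of Theorem 3.2 follows the classical plan of adding one point at a time by convex duality, as in Minty [14]. Two ingredients are added. A comparison of quadratic forms lets the two conditions be carried together. A margin in (1.2), which survives each step, prevents the creation of fixed points.

## 2. Preliminaries

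We collect the tools needed below. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$.

**Lemma 2.1** ([12, 17]). *An $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

**Lemma 2.2** ([10]). *Let $\varphi_1,\dots,\varphi_N\colon H\to\mathbb R$ be convex. Either there is $y$ with $\varphi_j(y)<0$ for all $j$, or some convex combination of the $\varphi_j$ is nonnegative on $H$.*

We also use two standard facts. A Lipschitz, strongly monotone mapping of $H$ into itself is bijective. A commuting family of continuous affine self-mappings of a nonempty compact convex subset of a locally convex space has a common fixed point (the Markov–Kakutani theorem [9]).

The next identities follow by expansion.

**Lemma 2.3.** *Let $R$ be a quadratic form on a real vector space, let $\lambda_i\ge0$ with $\sum_i\lambda_i=1$, and let $\bar z=\sum_i\lambda_iz_i$. Then*
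$$\sum_i\lambda_iR(z-z_i)=R(z-\bar z)+\sum_i\lambda_iR(z_i-\bar z),\qquad \sum_i\lambda_iR(z_i-\bar z)=\frac12\sum_{i,j}\lambda_i\lambda_jR(z_i-z_j).$$

From now on we use the notation
$$c=\frac{-\delta}{1-\delta},\qquad r=\frac1{1-\delta},\qquad \sigma=\frac{L^2-m^2}{m},$$
so that $r+c=1$ and $r-c=k$. On $H\times H$ define
$$q(x,y)=\frac{\|y\|^2-L^2\|x\|^2}{m},\qquad Q(x,y)=\|y\|^2-\|x\|^2-\delta\|x-y\|^2.$$
Write $\hat p=(p,p)$. Then (1.2) says that $Q((x,Tx)-\hat p)\le0$.

**Lemma 2.4.**

(i) *$Q(x,y)=r^{-1}\|y-cx\|^2-r\|x\|^2$. For fixed $z$, the function $p\mapsto Q(z-\hat p)$ is continuous and affine.*

(ii) *$q(x,y)+\sigma\|x\|^2\le Q(x,y)$.*

(iii) *If $0\le L\le\min\{1,k\}$, every $L$-Lipschitz mapping with a fixed point is $\delta$-demimetric.*

(iv) *If $k<0$ and $Q(x,y)\le0$, then $\|y\|\ge-k\|x\|$, with equality only for $y=-kx$.*

*Proof.* Expansion gives (i), and also
$$Q(x,y)-q(x,y)-\sigma\|x\|^2=\begin{cases}-\delta\|x-y\|^2,&\delta\le0,\\ \frac{\delta}{k}\|y+kx\|^2,&\delta>0,\end{cases}$$
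which proves (ii). By (i), the inequality $Q(x,y)\le0$ means that $y$ lies in the closed ball with centre $cx$ and radius $r\|x\|$. Since $r-|c|=\min\{1,k\}$, we get (iii). If $k<0$, then $c>r$, and the unique point of this ball nearest to the origin is $(c-r)x=-kx$. This is (iv). $\square$

By (i), a $\delta$-demimetric mapping satisfies (1.2) for every $p\in\overline{\operatorname{co}}\,F(T)$. Taking $p=x$ shows that $D\cap\overline{\operatorname{co}}\,F(T)=F(T)$. In particular, $F(T)$ is closed and convex when $D$ is. Hence every demimetric extension of $T$ to $H$ must fix all of $\overline{\operatorname{co}}\,F(T)$.

## 3. Main result

We first construct the margin that will be added to (1.2). For a nonempty set $K\subset H$ and $L\ge m$, put
$$\eta=\begin{cases}r,&\text{if $K$ is convex},\\ \frac1{16}\min\{r,\sigma\},&\text{otherwise}.\end{cases}\tag{3.1}$$

**Lemma 3.1.** *Let $L\ge m$ and $d=\operatorname{dist}(\cdot,K)$. There is a function $\psi$ on $H$, with $\eta d^2\le\psi\le2\eta d^2$, which has the following property. Let $x,x_1,\dots,x_n\in H$ and $p\in K$. Let $\lambda_i,a,b\ge0$ satisfy $\sum_i\lambda_i=a+b=1$, and put*
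$$\bar x=\sum_i\lambda_ix_i,\qquad s=\|x-\bar x\|,\qquad V=\sum_i\lambda_i\|x_i-\bar x\|^2,\qquad w=x-a\bar x-bp.$$
*Then*
$$b\psi(x)-ab\sum_i\lambda_i\psi(x_i)\le r\|w\|^2+\sigma(as^2+abV).\tag{3.2}$$

*Proof.* **Case I: $K$ is convex.** Take $\psi=rd^2$. We may assume that $b>0$. The function $d$ is convex and $1$-Lipschitz, and $d(p)=0$. Hence $d(x)\le\|w\|+a\,d(\bar x)$. Convexity of the square gives
$$d(x)^2\le\frac{\|w\|^2}{b}+a\,d(\bar x)^2\le\frac{\|w\|^2}{b}+a\sum_i\lambda_id(x_i)^2.$$
Since $\sigma\ge0$, this implies (3.2).

**Case II: $K$ is not convex.** We regularize $d^2$ by a sup-convolution, as in [13]:
$$\psi_0(x)=\sup_{v\in H}\{d(v)^2-2\|x-v\|^2\}.$$
With $t=\|x-v\|$, the expression in braces is at most $d(x)^2+t(2d(x)-t)$, and it equals $d(x)^2$ at $v=x$. Therefore $d^2\le\psi_0\le2d^2$, and the supremum may be restricted to $\|x-v\|\le2d(x)$. For every $v$ and $i$,
$$d(v)^2-2\|x-v\|^2\le\psi_0(x_i)+2\|x_i-x\|^2+4\langle x_i-x,x-v\rangle.$$
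Averaging over $i$ and taking the restricted supremum, we obtain
$$\psi_0(x)-\sum_i\lambda_i\psi_0(x_i)\le2(s^2+V)+8s\,d(x).$$
Also $b\,d(x)\le b\|x-p\|=\|w-a(x-\bar x)\|\le\|w\|+as$. Using $b=b^2+ab$, we get
$$\begin{aligned}b\psi_0(x)-ab\sum_i\lambda_i\psi_0(x_i)&\le2(\|w\|+as)^2+2ab(s^2+V)+8as(\|w\|+as)\\&\le8\|w\|^2+16a^2s^2+2ab(s^2+V)\\&\le16(\|w\|^2+as^2+abV).\end{aligned}$$
Thus $\psi=\eta\psi_0$ satisfies (3.2). $\square$

**Theorem 3.2.** *Let $\delta<1$ and $L\ge m$. Let $T\colon D\to H$ be $L$-Lipschitz, and let $F\subset H$ be a nonempty closed convex set such that (1.2) holds for all $x\in D$ and $p\in F$. Let $\eta$ be given by (3.1) with $K=D\cup F$. Then $T$ has an $L$-Lipschitz extension $\tilde T\colon H\to H$ such that, for all $x\in H$ and $p\in F$,*
$$\|\tilde Tx-p\|^2\le\|x-p\|^2+\delta\|x-\tilde Tx\|^2-\eta\operatorname{dist}(x,D\cup F)^2.\tag{3.3}$$

*Proof.* Take $\psi$ from Lemma 3.1. Call a set $G\subset H\times H$ *admissible* if
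$$q(z-z')\le0\quad\text{and}\quad Q(z-\hat p)+\psi(x)\le0\qquad\text{for all }z=(x,y),\ z'\in G\text{ and }p\in F.\tag{3.4}$$
An admissible set is the graph of an $L$-Lipschitz mapping that satisfies (3.3) on its domain. The graph of $T$ is admissible because $\psi=0$ on $D$. By Zorn's lemma it is contained in a maximal admissible set $G$.

Fix $x\in H$. It suffices to find $y$ such that $G\cup\{(x,y)\}$ is admissible. Each requirement in (3.4) confines $y$ to a closed convex set, and those involving $q$ confine it to balls. By weak compactness, we need only satisfy finitely many of them. So take $z_i=(x_i,y_i)\in G$ and $p_j\in F$, finitely many and at least one of each. With $z=(x,y)$, consider the following continuous convex functions of $y$:
$$q(z-z_i),\qquad Q(z-\hat p_j)+\psi(x).\tag{3.5}$$

We claim that every convex combination $\Phi$ of these functions takes a nonpositive value. By Lemma 2.4(i) and the convexity of $F$,
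$$\Phi(y)=a\sum_i\lambda_iq(z-z_i)+b\big(Q(z-\hat p)+\psi(x)\big)$$
for some $p\in F$ and some $\lambda_i,a,b$ as in Lemma 3.1. We keep the notation of that lemma and put
$$\bar z=(\bar x,\bar y)=\sum_i\lambda_iz_i,\qquad E=\sum_i\lambda_iq(z_i-\bar z).$$
By Lemma 2.3 and (3.4), $E\le0$. Lemmas 2.3 and 2.4(ii) give
$$\sum_i\lambda_iq(z-z_i)=q(z-\bar z)+E\le Q(z-\bar z)-\sigma s^2+E.\tag{3.6}$$
Together with (3.4), they also give
$$Q(\bar z-\hat p)=\sum_i\lambda_iQ(z_i-\hat p)-\sum_i\lambda_iQ(z_i-\bar z)\le-\sum_i\lambda_i\psi(x_i)-E-\sigma V.\tag{3.7}$$
Now choose $y=a\bar y+bp+cw$. Then $z-a\bar z-b\hat p=(w,cw)$. By Lemma 2.3 for two points and Lemma 2.4(i),
$$aQ(z-\bar z)+bQ(z-\hat p)=-r\|w\|^2+ab\,Q(\bar z-\hat p).\tag{3.8}$$
Combining (3.6)–(3.8) and then using (3.2), we find
$$\Phi(y)\le a^2E-r\|w\|^2-\sigma(as^2+abV)+b\psi(x)-ab\sum_i\lambda_i\psi(x_i)\le a^2E\le0.$$
This proves the claim.

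For $\varepsilon>0$, apply Lemma 2.2 to the functions (3.5) with $\varepsilon$ subtracted. The claim excludes the second alternative. Hence the maximum of the functions (3.5) has infimum at most $0$. This maximum is continuous, convex and coercive, so the infimum is attained. A minimizer satisfies the chosen requirements, which finishes the proof. $\square$

The margin in (3.3) controls the fixed points of the extension.

**Corollary 3.3.** *In Theorem 3.2, suppose that $D$ is closed and $F(T)\subset F$. Suppose also that $L>m$ or that $D\cup F$ is convex. Then:*

(i) *$F(\tilde T)=F$, and $\tilde T$ is $\delta$-demimetric;*

(ii) *$\hat F(\tilde T)=\hat F(T)\cup F$, so $\hat F(T)=F(T)$ implies $\hat F(\tilde T)=F(\tilde T)$;*

(iii) *if $A\ge0$ and $\operatorname{dist}(x,F)\le A\|x-Tx\|$ on $D$, then*
$$\operatorname{dist}(x,F)\le2\Big(A+\frac{(1+A+AL)^2}{\eta}\Big)\|x-\tilde Tx\|\qquad\text{on }H.$$

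*In particular, these conclusions hold with $F=\overline{\operatorname{co}}\,F(T)$ for every $L$-Lipschitz $\delta$-demimetric mapping on a closed set if $L>m$, and on a closed convex set if $L\ge m$.*

*Proof.* Here $\eta>0$. Put $d(x)=\operatorname{dist}(x,D\cup F)$, $e(x)=\operatorname{dist}(x,F)$ and $\varrho(x)=\|x-\tilde Tx\|$. Expanding (3.3) with $p=P_Fx$ gives
$$(1-\delta)\varrho(x)^2+\eta\,d(x)^2\le2\langle x-P_Fx,x-\tilde Tx\rangle\le2e(x)\varrho(x).\tag{3.9}$$

(i) By (3.9), every point of $F$ is fixed. Conversely, a fixed point of $\tilde T$ lies in the closed set $D\cup F$, and hence in $F(T)\cup F=F$. Now (3.3) shows that $\tilde T$ is $\delta$-demimetric.

(ii) Let $x_n\rightharpoonup x$ and $\varrho(x_n)\to0$. The sequence is bounded, so $d(x_n)\to0$ by (3.9). Choose $x_n'\in D\cup F$ with $\|x_n-x_n'\|\to0$. Then $x_n'\rightharpoonup x$ and $\varrho(x_n')\to0$. If infinitely many $x_n'$ lie in $F$, then $x\in F$. Otherwise $x\in\hat F(T)$. The reverse inclusion is clear.

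(iii) Put $A_1=1+A+AL$. The function $e-A\varrho$ is $A_1$-Lipschitz and nonpositive on $D\cup F$. By (3.9),
$$e\le A\varrho+A_1d\le A\varrho+A_1\sqrt{2e\varrho/\eta}\le A\varrho+\frac e2+\frac{A_1^2}{\eta}\varrho.$$

The last assertion follows from the remarks after Lemma 2.4. $\square$

We next turn to contractions. Note that $|k|<1$ exactly when $\delta<0$.

**Theorem 3.4.** *Let $|k|<L<1$.*

(i) *If $\dim H\ge2$, there are a closed convex set $C\subset H$, an $L$-Lipschitz $\delta$-demimetric mapping $T\colon C\to C$ and a number $L_1>L$ such that $T$ has no $L_1$-Lipschitz $\delta$-demimetric extension to $H$.*

(ii) *There is $L_2<1$, depending only on $\delta$ and $L$, such that every $L$-Lipschitz $\delta$-demimetric mapping $T\colon D\to H$ has an $L_2$-Lipschitz $\delta$-demimetric extension to $H$.*

*Proof.* (i) Identify a plane in $H$ with $\mathbb C$. The disc $\mathcal D=\{\zeta:|\zeta-c|\le r\}$ has real diameter $[-k,1]$, and $c>0$. It contains $L$ in its interior and does not contain $-L$. So it meets the circle $|\zeta|=L$ in an arc $\{Le^{it}:|t|\le\beta\}$ with $0<\beta<\pi$. Let
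$$C=\{te^{i\phi}:t\ge0,\ |\phi|\le\beta/2\},\qquad Tz=L\bar z.$$
Then $C$ is closed and convex, $T(C)\subset C$ and $F(T)=\{0\}$. For $z\ne0$ we have $Tz/z=Le^{-2i\phi}\in\mathcal D$. Thus $T$ is $\delta$-demimetric by Lemma 2.4(i).

Suppose that $T$ has $\delta$-demimetric extensions to $H$ with Lipschitz constants tending to $L$. Let $\mathcal S$ be the set of $L$-Lipschitz mappings $S\colon\mathbb C\to\mathbb C$ that extend $T$ and satisfy $|Sz-cz|\le r|z|$. Restrict the given extensions to the plane and compose them with the orthogonal projection onto it. The Arzelà–Ascoli theorem then shows that $\mathcal S\ne\emptyset$.

The set $\mathcal S$ is convex, and compact for locally uniform convergence. It is invariant under the commuting maps $S\mapsto t^{-1}S(t\,\cdot)$, $t>0$. By the Markov–Kakutani theorem it contains a positively homogeneous mapping
$$S(te^{i\phi})=te^{i\phi}\zeta(\phi).$$
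Here $\zeta$ is Lipschitz and $2\pi$-periodic, $\zeta(\phi)\in\mathcal D$, and $|\zeta(\phi)|\le L$.

Where $\zeta$ is differentiable, the derivative of $S$ at $e^{i\phi}$ in the direction $e^{i(\phi+\theta)}$ has modulus $|e^{i\theta}\zeta+\zeta'\sin\theta|$, which is at most $L$. Squaring and dropping a nonnegative term gives
$$2\sin\theta\,\operatorname{Re}\big(e^{-i\theta}\bar\zeta\zeta'\big)\le L^2-|\zeta|^2\qquad(0<\theta<\pi).\tag{3.10}$$

We have $\zeta(\beta/2)=Le^{-i\beta}$ and $\zeta(2\pi-\beta/2)=Le^{i\beta}\ne Le^{-i\beta}$. Let $\phi_1$ be the largest point of $[\beta/2,2\pi-\beta/2]$ at which $\zeta=Le^{-i\beta}$. On a short interval $[\phi_1,\phi_2]$ write
$$\zeta=Le^{-i\beta}e^{-u+iv},$$
where $u\ge0$ and $v$ are real Lipschitz functions vanishing at $\phi_1$. The condition $\zeta\in\mathcal D$ reads
$$\Theta(u,v):=L^2e^{-2u}-2cLe^{-u}\cos(\beta-v)\le\Theta(0,0).$$
Since $\partial_v\Theta(0,0)=-2cL\sin\beta<0$, the implicit function theorem gives $A\ge0$ such that $v\ge-Au$ on the interval, after shortening it if necessary. Hence
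$$\chi:=v+(A+1)u\ge u\ge0.$$
Choose $\theta$ with $\cot\theta=-(A+1)$ and divide (3.10) by $|\zeta|^2$. This gives $2\sin^2\theta\,\chi'\le e^{2u}-1$. Therefore $\chi'\le A'\chi$ almost everywhere on the interval, for some constant $A'$. As $\chi(\phi_1)=0$, Gronwall's inequality gives $\chi=0$, and so $u=v=0$. This contradicts the choice of $\phi_1$.

(ii) After a translation, $F(T)=\{0\}$. Put $\nu=\frac{1-\delta}2=\frac1{1+k}$ and $\nu_0=\frac1{1+L}$, so that $\frac12<\nu_0<\nu$. For $x\in D$ write $y=Tx$ and $v=x-y$. Let $\Delta$ denote the difference of a quantity at two points. Then $\|\Delta v\|\ge(1-L)\|\Delta x\|$, and
$$(1+L)\langle\Delta x,\Delta v\rangle-\|\Delta v\|^2=L\|\Delta x\|^2+(1-L)\langle\Delta x,\Delta y\rangle-\|\Delta y\|^2\ge0.$$
Thus $Wv=x-\nu v$ defines an $M$-Lipschitz mapping on $(I-T)(D)$, where $M=\nu+\frac1{1-L}$. We have $W0=0$, and $\langle Wv,v\rangle\ge0$ by (1.1). Put
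$$\varepsilon=\frac1{6M},\qquad \mu=1-\varepsilon(\nu-\nu_0)\in(0,1),\qquad u=v+\varepsilon Wv.$$
The inequalities above give $\langle\Delta u,\Delta v\rangle\ge\mu\|\Delta v\|^2$. So $J\colon u\mapsto v$ is well defined and $\mu$-ism, and
$$\langle u,Ju\rangle\ge\|Ju\|^2.\tag{3.11}$$
We construct two extensions of $J$ to $H$ that satisfy (3.11), and then average them.

First, $I-2\mu J$ is nonexpansive and satisfies (1.1) with $p=0$ and the negative parameter $1-1/\mu$ in place of $\delta$. Theorem 3.2, with Lipschitz constant $1$ and $F=\{0\}$, yields a $\mu$-ism extension $J_0$ of $J$ satisfying (3.11).

Second, extend $W$ by Lemma 2.1. Put $\tilde W0=0$, and for $v\ne0$ put
$$\tilde Wv=Wv+\max\{0,-\langle Wv,e_v\rangle\}\,e_v,\qquad e_v=v/\|v\|.$$
This is the projection of $Wv$ onto the half-space $\{\langle\cdot,v\rangle\ge0\}$, so $\tilde W=W$ on $(I-T)(D)$. We have $\|\tilde Wv\|\le M\|v\|$, and for $0<\|v\|\le\|v'\|$,
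$$\|\tilde Wv-\tilde Wv'\|\le\|Wv-Wv'\|+2\|Wv\|\,\|e_v-e_{v'}\|\le3M\|v-v'\|.$$
Hence $\varepsilon\tilde W$ is $\frac12$-Lipschitz. It follows that $J_1=(I+\varepsilon\tilde W)^{-1}$ is defined on $H$, extends $J$, satisfies (3.11), and obeys
$$\langle\Delta u,\Delta J_1\rangle\ge\tfrac12\|\Delta J_1\|^2\ge\tfrac29\|\Delta u\|^2.$$

For $0<t<1$ let $J_t=(1-t)J_0+tJ_1$. This mapping extends $J$, satisfies (3.11) by convexity, and is strongly monotone with constant $2t/9$. Being $\mu$-ism is equivalent to $\|\Delta J-\Delta u/(2\mu)\|\le\|\Delta u\|/(2\mu)$. So $J_t$ is $\mu_t$-ism, where $1/\mu_t=(1-t)/\mu+2t$. In particular, $J_t$ is bijective and its inverse is $\frac9{2t}$-Lipschitz. Define
$$Uv=\nu v+\varepsilon^{-1}(J_t^{-1}v-v),\qquad v\in H.$$
Then $U(x-Tx)=x$ for $x\in D$, and
$$\langle Uv,v\rangle\ge\nu\|v\|^2,\qquad\langle\Delta U,\Delta v\rangle\ge\nu_t\|\Delta v\|^2,\qquad \nu_t=\nu+\frac{\mu_t-1}{\varepsilon}.$$
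Since $\nu_t\to\nu_0>\frac12$ as $t\to0$, we can fix $t$ with $\nu_t>\frac12$. Then $U$ is bijective and $N$-Lipschitz, where $t$ and $N$ depend only on $\delta$ and $L$. The mapping $\tilde T=I-U^{-1}$ extends $T$ and satisfies (1.1) with $p=0$. With $v=U^{-1}x$,
$$\|\Delta\tilde T\|^2\le\|\Delta x\|^2-(2\nu_t-1)\|\Delta v\|^2\le\Big(1-\frac{2\nu_t-1}{N^2}\Big)\|\Delta x\|^2.$$
So $\tilde T$ is a contraction. Its only fixed point is $0$, and hence it is $\delta$-demimetric. $\square$

We draw two consequences. If $0\le L<-k$, Lemma 2.4(iv) shows that the domain of an $L$-Lipschitz $\delta$-demimetric mapping is a single point. We exclude this degenerate case.

**1.** For the mappings considered in [11], the question of Section 1 has the following answer.

**Corollary 3.5.** *Let $\dim H\ge2$, $\delta<1$ and $L\ge\max\{0,-k\}$. The following are equivalent:*

(a) *every $L$-Lipschitz $\delta$-demimetric self-mapping $T$ of a closed convex subset of $H$ has an $L$-Lipschitz $\delta$-demimetric extension $\tilde T\colon H\to H$;*

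(b) *the same is true with, in addition, $F(\tilde T)=F(T)$ and $\hat F(\tilde T)=\hat F(T)$;*

(c) *$L\le|k|$ or $L\ge1$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3.4(i). Assume (c), and let $T\colon C\to C$ be given.

Suppose that $\delta\ge0$, and take $\tilde T=TP_C$. Since $\tilde Tx\in C$, both $\|x-P_Cx\|$ and $\|P_Cx-\tilde Tx\|$ are at most $\|x-\tilde Tx\|$. This gives $F(\tilde T)=F(T)$ and $\hat F(\tilde T)=\hat F(T)$. It also gives (1.2) for $\tilde T$, because $\|P_Cx-p\|\le\|x-p\|$.

Suppose that $\delta<0$. If $L\ge1$, apply Corollary 3.3. If $0\le L\le k$, apply Lemmas 2.1 and 2.4(iii). If $L=-k>0$, Lemma 2.4(iv) gives $Tx=p-k(x-p)$ with $p\in F(T)$, and this formula defines the extension. In the last two cases $\tilde T$ is a contraction, so its unique fixed point is also its only asymptotic fixed point. $\square$

**2.** For arbitrary closed domains, let $\Lambda(\delta,L)$ be the infimum of all $M\ge L$ such that every $L$-Lipschitz $\delta$-demimetric mapping from a closed subset of $H$ into $H$ has an $M$-Lipschitz $\delta$-demimetric extension to $H$.

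**Corollary 3.6.** *Let $\dim H\ge2$, $\delta<1$ and $L\ge\max\{0,-k\}$. Then*
$$\Lambda(\delta,L)=\begin{cases}\max\Big\{L,\dfrac{1+\delta}{1-\delta}\Big\},&L>1,\\[2mm] L,&L=1\ \text{ or }\ L\le\min\{1,|k|\}.\end{cases}$$
*In the remaining case $|k|<L<1$, one has $L<\Lambda(\delta,L)<1$.*

*Proof.* Corollary 3.3, applied with any constant greater than $\max\{L,m\}$, gives $\Lambda\le\max\{L,m\}$. This settles the case $L\ge m$. The cases $L\le\min\{1,k\}$ and $L=-k$ follow from Lemmas 2.1 and 2.4 as above. The last assertion is Theorem 3.4.

It remains to show that $\Lambda\ge k$ when $1<L<k$. Let $e_1,e_2$ be orthonormal, and define
$$T(\pm Ne_2)=\pm Ne_2,\qquad Te_1=-ke_1.$$
Then (1.1) holds with equality. If $N$ is large, then $k^2+N^2\le L^2(1+N^2)$, so $T$ is $L$-Lipschitz. Every demimetric extension fixes $0\in\overline{\operatorname{co}}\,F(T)$. Its Lipschitz constant is therefore at least $\|Te_1\|=k$. $\square$

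**Remark 3.7.** For $0<\delta<1$, the function $\Lambda(\delta,\cdot)$ jumps from $1$ to $k$ at $L=1$. Example 1.1 shows that a loss can occur for $1<L<k$ even when the fixed point is unique.

For $\delta\ge0$, the strict inequality $L>m$ in Corollary 3.3 is needed on nonconvex domains. Indeed, the mapping $T(0,0)=(0,0)$, $T(1,\pm1)=(1,\mp k)$ is $k$-Lipschitz and $\delta$-demimetric. Every $k$-Lipschitz extension of it has the new fixed point $(1,0)$.

## 4. Applications

Corollary 3.5 supplies the extension that (1.3) requires, with no change in the constants, whenever $T$ is $L$-Lipschitz and $L$ lies in the stated range. We give three further applications of the results and of the ideas behind them.

### 4.1 Application to operator interpolation

Performance estimation [8, 15] computes the worst case of an algorithm by optimizing over the finitely many operator values that the algorithm uses. The computation is exact if the inequalities imposed on those values guarantee an operator of the given class on the whole space.

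**Theorem 4.1.** *Let $L>m$ and $p\in H$. Let $(x_i,y_i)$ be finitely many pairs in $H\times H$ with $x_i\ne y_i$. There is an $L$-Lipschitz $\delta$-demimetric mapping $T\colon H\to H$ with $Tx_i=y_i$ and $\hat F(T)=F(T)=\{p\}$ if and only if, for all $i$ and $j$,*
$$\|y_i-y_j\|^2\le L^2\|x_i-x_j\|^2,\qquad\|y_i-p\|^2\le\|x_i-p\|^2+\delta\|x_i-y_i\|^2.\tag{4.1}$$

*Proof.* Necessity is clear. Under (4.1), $x_i\mapsto y_i$ is a well-defined $L$-Lipschitz mapping on a finite set. It has no fixed points and no asymptotic fixed points. Apply Theorem 3.2 and Corollary 3.3 with $F=\{p\}$. $\square$

The inequalities (4.1) are linear in the Gram matrix of the vectors $x_i-p$ and $y_i-p$. So for $L>m$ the obvious necessary inequalities are also sufficient, in contrast with the Lipschitz strongly monotone operators of [15].

### 4.2 Application to Lipschitz approximation

**Theorem 4.2.** *Let $C\subset H$ be closed and convex, and let $T\colon C\to H$ be uniformly continuous and $\delta$-demimetric. For every $\varepsilon>0$ there is a Lipschitz $\delta$-demimetric mapping $S\colon H\to H$ such that*
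$$F(S)=F(T),\qquad\hat F(S)\subset\hat F(T),\qquad\sup_{x\in C}\|Sx-Tx\|\le\varepsilon.$$

*Proof.* Let $\omega$ be the modulus of continuity of $T$. For small $t>0$, let $D$ be a maximal subset of $C$ whose points are at mutual distance at least $t$. This set is closed. Subdividing segments shows that $T|_D$ is $2\omega(t)/t$-Lipschitz. Apply Theorem 3.2 and Corollary 3.3 to $T|_D$, with $F=F(T)$ and $L=m+1+2\omega(t)/t$.

The resulting mapping $S$ has the first two properties. Every $x\in C$ lies within distance $t$ of a point of $D$, so
$$\|Sx-Tx\|\le Lt+\omega(t)=(m+1)t+3\omega(t).$$
The right-hand side tends to $0$ with $t$. $\square$

### 4.3 Application to extensions preserving the slope

For $\delta=0$, Theorem 3.2 preserves a global Lipschitz constant together with a smaller constant at distinguished points. Without the margin, this case has a second proof. Put $a=\sqrt{L^2-1}$. The assignment
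$$(x,ax)\mapsto Tx\quad(x\in D),\qquad(p,u)\mapsto p\quad(p\in F,\ u\in H)$$
is nonexpansive on a subset of $H\times H$. If $N$ is an extension of it given by Lemma 2.1, one can take $\tilde Tx=N(x,ax)$.

The same device, replacing points by sets in a larger space, can assign a separate constant to every point. The *slope* of $T$ at $x\in D$ is
$$\operatorname{lip}(T,x)=\limsup_{D\ni y\to x}\frac{\|Ty-Tx\|}{\|y-x\|},$$
with the value $0$ at isolated points. Di Marino, Gigli and Pratelli [7] asked whether slopes can be preserved under extension. De Ponti and Somaglia [6] proved this for real-valued functions on metric spaces, with an arbitrarily small increase of the global constant. The following is a vector-valued counterpart for Hilbert domains.

**Theorem 4.3.** *Let $H'$ be a real Hilbert space, let $T\colon D\to H'$ be $L$-Lipschitz, and let $M>L$. Then $T$ has an $M$-Lipschitz extension $\tilde T\colon H\to H'$ with $\operatorname{lip}(\tilde T,x)=\operatorname{lip}(T,x)$ for every $x\in D$.*

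*Proof.* Choose $\varepsilon\in(0,\frac12)$ with $L\le(1-2\varepsilon)M$, and put $\omega(s)=\varepsilon\min\{s,s^2\}$. For $x\in D$ and $t>0$ let
$$R_x(t)=\inf\Big\{\omega(\|x-y\|):y\in D,\ \|Tx-Ty\|^2>t\big(\|x-y\|-2\omega(\|x-y\|)\big)^2\Big\},$$
where $\inf\emptyset=\infty$. The function $R_x$ is nondecreasing. Since $\omega(s)/s\to0$ as $s\to0$, we have $R_x(t)>0$ whenever $t>\operatorname{lip}(T,x)^2$.

Let $X$ be the Hilbert space of square integrable functions from $(0,M^2)$ to $H$. Let $\iota z\in X$ be the constant function with value $z$, and put
$$S_x=\{u\in X:\|u(t)-x\|\le R_x(t)\text{ a.e.}\}\ni\iota x.$$
For distinct $x,y\in D$, put $s=\|x-y\|$ and $t_0=\|Tx-Ty\|^2/(s-2\omega(s))^2$. Then $t_0\le M^2$, and both $R_x(t)$ and $R_y(t)$ are at most $\omega(s)$ for $t<t_0$. Hence, for $u\in S_x$ and $u'\in S_y$,
$$\|u-u'\|_X^2\ge t_0(s-2\omega(s))^2=\|Tx-Ty\|^2.$$
So the mapping equal to $Tx$ on each $S_x$ is well defined and nonexpansive. Extend it to a nonexpansive $N\colon X\to H'$ by Lemma 2.1, and set $\tilde T=N\circ\iota$. This is an $M$-Lipschitz extension of $T$, and for $x\in D$,
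$$\|\tilde Tz-Tx\|^2\le\operatorname{dist}(\iota z,S_x)^2=\int_0^{M^2}\max\{0,\|z-x\|-R_x(\tau)\}^2\,d\tau.$$
If $t>\operatorname{lip}(T,x)^2$ and $\|z-x\|\le R_x(t)$, the integral is at most $t\|z-x\|^2$. Thus $\operatorname{lip}(\tilde T,x)\le\operatorname{lip}(T,x)$. The reverse inequality holds for every extension. $\square$

**Remark 4.4.** One cannot take $M=L$ in Theorem 4.3. As observed in [7], the identity on $\{0,1\}\subset\mathbb R$ is a counterexample.
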